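# Query Answering with Partially Ordered Data: A Dichotomy for Series-Parallel and Disconnected Forbidden Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amarilli, Benedikt, Bourhis and Vanden Boom showed that query answering with base-covered guarded negation constraints and base-covered queries is decidable when a distinguished relation must be transitive, and also when it must be a linear order. A linear order is a partial order with no induced two-element antichain. We replace this antichain by another finite poset $P$ and determine when decidability survives, for every $P$ that is series-parallel or disconnected. Among these posets, it survives exactly when $P$ is $\mathbf2+\mathbf2$ or, up to duality, a possibly empty chain topped by nothing, by $\mathbf1+\mathbf1$, or by $\mathbf2+\mathbf1$. For each of the others, query answering is undecidable already for an atomic query and a fixed set of guarded existential rules with base guards, even over finite sets of facts.

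## 1. Introduction

Query answering asks whether a query holds in every set of facts that extends the given data and satisfies the given constraints. Guarded constraint languages make this problem decidable, but they cannot say that a relation is an order. Amarilli, Benedikt, Bourhis and Vanden Boom (2018), cited below as ABBV, therefore built the order into the semantics. They proved decidability when a distinguished relation is required to be transitive, and when it is required to be a linear order. Both results apply to *base-covered* constraints and queries. Roughly, these can test an order atom only on elements that occur together in an ordinary fact.

Much ordered data lies between these two semantics. Time intervals form interval orders, hierarchies form forests, and executions on a bounded number of processors form orders of bounded width. Each of these classes, like the class of linear orders, is defined by forbidding one finite poset. Both extremes are decidable, and base-covered constraints inspect the order only locally. One might therefore expect decidability whichever poset is forbidden. We show that, in two large families of posets, it holds only for a short list.

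### 1.1 State of the Art

ABBV give 2EXPTIME upper bounds for both semantics (their Corollary 3.11 and Theorem 4.1). Their undecidability results relax the syntax, by using order atoms as guards or leaving them uncovered. Recent work on linear rules with transitivity (Feier, Gogacz, & Murlak, 2026) also varies the rule language. We stay within the base-covered syntax and vary the class of orders.

For description logics with concrete domains, Lutz and Miličić (2007) and Baader and Rydval (2022) give sufficient conditions for decidability based on amalgamation. Carapelle, Feng, Kartzow and Lohrey (2017) handle semi-linear orders by defining the solvability of order constraints in monadic second-order logic (MSO). Our decidability proof follows their method. Its solvability tests adapt known ones for tree descriptions (Bodirsky & Kutz, 2007) and poset sandwich problems (Habib, Kelly, Lebhar, & Paul, 2007). Bodirsky and Guzmán-Pro (2025) relate graph sandwich problems to infinite-domain constraint satisfaction. We know of no earlier classification of query answering by a forbidden subposet.

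Two ideas in our lower bounds have antecedents. Proposition 5.4 exploits the uniqueness of common neighbours in graphs without 4-cycles, which also underlies the non-existence of a universal such graph (Hajnal & Pach, 1981). Section 6.1 is close in spirit to the theorem of Bès (2013) that every non-recognizable cardinality relation makes weak MSO undecidable.

### 1.2 Contributions

Write $\mathbf k$ for the $k$-element chain, so that $\mathbf0$ is empty. Write $A+B$ for disjoint union, and $A\oplus B$ for the ordinal sum, which puts all of $A$ below all of $B$. Let $\mathsf{QA}_P$ be query answering when the distinguished relation must be a partial order with no induced copy of $P$.

**Theorem 1.1.** *Let $P$ be a nonempty finite poset that is series-parallel or disconnected.*

*(a) Suppose that $P=\mathbf2+\mathbf2$, or that $P$ or its dual is $\mathbf k\oplus X$ with $k\ge0$ and $X\in\{\mathbf0,\ \mathbf1+\mathbf1,\ \mathbf2+\mathbf1\}$. Then $\mathsf{QA}_P$ is decidable for $\mathsf{BaseCovGNF}$ constraints and base-covered unions of conjunctive queries.*

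*(b) Otherwise there are a fixed set $\Sigma$ of fully base-guarded TGDs and an atomic query $q$ such that $\mathsf{QA}_P(\mathcal F_0,\Sigma,q)$ is undecidable on input $\mathcal F_0$. The same holds for entailment over finite sets of facts.*

The rules in (b) belong to ABBV's fragment $\mathsf{BaseCovFGTGD}$. For fixed rules of this kind, their results give PTIME data complexity over transitive relations and coNP data complexity over linear orders.

The boundary is delicate. Any chain may be placed below $\mathbf2+\mathbf1$, but one point below $\mathbf2+\mathbf2$ causes undecidability. Among disconnected patterns, only those defining linear orders, weak orders and interval orders are decidable.

We also prove decidability for the four-element fence $\mathsf N$, which completes the classification for posets with at most four elements. We do not classify all connected posets that contain $\mathsf N$.

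| Forbidden pattern | Status | Reference |
|---|---|---|
| $\mathbf1+\mathbf1$ | decidable | ABBV |
| $\mathbf k$, $\ \mathbf k\oplus(\mathbf1+\mathbf1)$, $\ \mathbf k\oplus(\mathbf2+\mathbf1)$, $\ \mathbf2+\mathbf2$, $\ \mathsf N$ | decidable | Theorem 3.1 |
| $\mathbf1\oplus(\mathbf2+\mathbf2)$ | undecidable | Proposition 5.1 |
| $D\oplus\mathbf k\oplus D'$ with $k\ge1$ | undecidable | Proposition 5.2 |
| $\mathbf1\oplus D\oplus\mathbf1$ | undecidable | Proposition 5.3 |
| $D\oplus D'$ | undecidable | Proposition 5.4 |
| disconnected and not in $\mathcal D$ | undecidable | Theorem 6.1 |

*Figure 1: Summary. Here $D,D'$ range over $\mathcal D=\{\mathbf1+\mathbf1,\ \mathbf2+\mathbf1,\ \mathbf2+\mathbf2\}$. Every row also holds for duals. The undecidable rows persist when ordinal summands are added at either end.*

### 1.3 Organization

Section 2 fixes the definitions and Section 3 proves decidability. Section 4 shows that undecidability follows once a counter can be encoded in the order. Sections 5 and 6 construct counters for ordinal sums and for disconnected patterns. Section 6.3 assembles the proof of Theorem 1.1.

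## 2. Preliminaries

### 2.1 Posets

Orders are strict. A *copy* of $P$ is an induced subposet isomorphic to $P$, and a poset is *$P$-free* if it contains none. For subsets, $X<Y$ means that every element of $X$ is below every element of $Y$. Two subsets are *independent* if they are disjoint and no element of one is comparable to an element of the other. A poset is *connected* if its comparability graph is. Its *width* $w(P)$ is the largest size of an antichain.

Every finite poset is uniquely an ordinal sum of indecomposable posets, its *summands*. An indecomposable subposet of an ordinal sum lies within one term of the sum. Disconnected posets are indecomposable. A poset is *series-parallel* if it is built from points using $+$ and $\oplus$. Its summands are then points or disconnected.

The set $\mathcal D$ of Figure 1 consists of the disconnected subposets of $\mathbf2+\mathbf2$. We often use the following property, which holds even if some of the four elements coincide.

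> $(\star)$ If $a<a'$ and $b<b'$ lie in a $(\mathbf2+\mathbf2)$-free poset, then $a<b'$ or $b<a'$.

### 2.2 Problems Considered

A signature consists of *base* relations and one *distinguished* binary relation $<$. Let $\mathcal F_0$ be a finite set of facts. Then $\mathsf{QA}_P(\mathcal F_0,\Sigma,q)$ holds if $q$ is true in every $\mathcal F\supseteq\mathcal F_0$ that satisfies $\Sigma$ and whose domain is a $P$-free poset under $<$. The finite variant considers only finite $\mathcal F$.

### 2.3 Constraint Languages

We use the languages of ABBV, Section 2. A *base guard* for some variables is a base atom or an equality containing them. $\mathsf{BaseGNF}$ is built from atoms by $\wedge$, $\vee$, $\exists$ and negations $\alpha\wedge\neg\varphi$, where $\alpha$ is a base guard for the free variables of $\varphi$. In $\mathsf{BaseCovGNF}$, each order atom under an odd number of negations must also be conjoined with a base guard.

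A union of conjunctive queries $q$ is *base-covered* if each of its order atoms has a base guard in the same disjunct. In that case $\neg q$ is expressible in $\mathsf{BaseCovGNF}$. A tuple-generating dependency (TGD) is *fully base-guarded* if some base atom of its body contains all the body variables.

A set of elements is *base-guarded* if it is a singleton or is contained in a base fact. We need two results of ABBV.

**Fact 2.1** (ABBV, Appendix A.2). *Let $\mathcal F\supseteq\mathcal F_0$ be a countable model of a $\mathsf{BaseGNF}$ sentence $\varphi$. Its unravelling $\mathcal F^*\supseteq\mathcal F_0$ is a countable model of $\varphi$, with treewidth bounded by a number computable from $\varphi$ and $\mathcal F_0$. The projection $\pi:\mathcal F^*\to\mathcal F$ is a homomorphism, and is a partial isomorphism on each base-guarded set.*

**Fact 2.2** (ABBV, Lemma 4.8). *A $\mathsf{BaseCovGNF}$ sentence remains true when order facts are added on pairs of existing elements that are not base-guarded.*

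## 3. Decidability Results

**Theorem 3.1.** *Let $P$ be as in Theorem 1.1(a), or let $P=\mathsf N$. Then $\mathsf{QA}_P$ is decidable for $\mathsf{BaseCovGNF}$ constraints and base-covered unions of conjunctive queries.*

The case $P=\mathbf1+\mathbf1$ is Theorem 4.1 of ABBV, and we exclude it below. Duals are handled by swapping the arguments of $<$.

Given a set of facts, let $E^+$ be the set of pairs $(x,y)$ such that $x<y$ is a fact. Let $E^-$ be the set of pairs $(x,y)$ such that $\{x,y\}$ is base-guarded and $x<y$ is not a fact. A *completion* is a $P$-free order on the domain that contains $E^+$ and avoids $E^-$.

### 3.1 Reducing to Tree-like Sets of Facts

**Lemma 3.2.** *$\mathsf{QA}_P(\mathcal F_0,\Sigma,q)$ fails if and only if $\Sigma\wedge\neg q$ has a countable model that extends $\mathcal F_0$, meets the treewidth bound of Fact 2.1, and has a completion.*

*Proof.* Given such a model, add the facts of a completion and apply Fact 2.2.

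Conversely, take a countermodel $\mathcal F$, which we may assume countable. On $\mathcal F^*$, put $x\prec y$ when $\pi(x)<\pi(y)$. This order contains $E^+$ and avoids $E^-$. If a copy of $P$ has two elements with the same projection, then they are incomparable and relate in the same way to all other elements. Among our patterns, only $\mathbf k\oplus(\mathbf1+\mathbf1)$ has such a pair. In all other cases, $\prec$ is therefore a completion.

For $P=\mathbf k\oplus(\mathbf1+\mathbf1)$, let $B$ be the set of elements of $\mathcal F$ that are the top of a $k$-element chain. The elements above any $b\in B$ form a chain. Extend $\prec$ by ordering each fibre of $\pi$ over $B$ linearly. Now the top of every $k$-element chain lies in $\pi^{-1}(B)$, and the elements above it form a chain. So the order is $P$-free. It still avoids $E^-$, since $\pi$ is injective on base-guarded sets. ∎

### 3.2 Defining the Existence of a Completion

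**Lemma 3.3.** *There is an MSO sentence over $E^+,E^-$ that holds in a finite structure exactly when that structure has a completion.*

*Proof.* **The patterns $\mathbf2+\mathbf2$ and $\mathbf2+\mathbf1$.** A finite poset is $(\mathbf2+\mathbf2)$-free exactly when it can be represented by real intervals $[l_x,r_x]$, with $x<y$ iff $r_x<l_y$ (Fishburn, 1970). It is $(\mathbf2+\mathbf1)$-free exactly when the intervals can be taken to be points. So we must solve the system

- $l_x\le r_x$ for all $x$, with equality if $P=\mathbf2+\mathbf1$;
- $r_x<l_y$ for $(x,y)\in E^+$;
- $l_y\le r_x$ for $(x,y)\in E^-$.

It is solvable iff no cycle of inequalities contains a strict one. This is expressible in MSO.

**The pattern $\mathsf N$.** The finite $\mathsf N$-free posets are the series-parallel ones (Valdes, Tarjan, & Lawler, 1982). By induction, a completion exists iff $E^+$ has no loop and every set with at least two elements splits into nonempty parts $S_1,S_2$ as follows. No $E^+$-pair goes from $S_2$ to $S_1$, and either no $E^+$-pair or no $E^-$-pair goes from $S_1$ to $S_2$.

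**The patterns $\mathbf k\oplus X$ with $k\ge1$.** Put $(b,b')\in E^*$ if $(a,b')\in E^-$ for some $a$ that equals $b$ or has an $E^+$-path to $b$. We claim that a completion exists iff the domain splits into layers $A_1,\dots,A_{k-1},B$ satisfying two conditions.

1. Each $E^+$-pair goes to a strictly later layer or lies within $B$. No $E^-$-pair is joined by a nonempty $E^+$-path.
2. The set $B$ has a $(\mathbf1\oplus X)$-free order that contains the $E^+$-pairs within $B$ and avoids $E^*$.

Given a completion, layer the elements by the size of the longest chain they top, putting sizes at least $k$ in $B$. Conversely, take the transitive closure of $E^+$ together with the order on $B$. It avoids $E^-$, by condition 1 and the definition of $E^*$. The top of every $k$-element chain lies in $B$, so it is $P$-free.

It remains to express condition 2. If $X=\mathbf0$, it says that $B$ is empty. Otherwise it is equivalent to the following MSO property, in which components are taken with respect to $E^+$. Every nonempty $S\subseteq B$ has a nonempty subset $L$ such that:

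- (i) no $E^+$-pair goes from $L$ to $S$;
- (ii) no component of $S\setminus L$ sends both an $E^+$-pair and an $E^*$-pair to the same element of $L$;
- (iii) if $X=\mathbf1+\mathbf1$, no component of $S\setminus L$ sends $E^+$-pairs to two elements of $L$.

For necessity, let $L$ be the set of maximal elements of $S$. Suppose that $x<x'$ lie in $S\setminus L$ and that $x<y\in L$. Choose $x''\in L$ above $x'$. If $x'\not<y$, then $x',x'',y$ form a copy of $\mathbf2+\mathbf1$ above $x$, which is impossible. So each element of $L$ is above all or none of each component. Properties (i)–(iii) follow.

For sufficiency, order the components of $S\setminus L$ inductively and keep them independent. Make $L$ an antichain, and put a component below $y\in L$ iff it sends an $E^+$-pair to $y$. The elements above any point then form an $X$-free poset topped by an antichain. This antichain has at most one element when $X=\mathbf1+\mathbf1$. So the order is $(\mathbf1\oplus X)$-free. ∎

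### 3.3 Concluding the Proof

By compactness, a structure has a completion iff all its finite substructures do. So Lemmas 3.2 and 3.3 reduce the failure of $\mathsf{QA}_P$ to the satisfiability of an MSO sentence, with quantification over finite sets, in countable structures of a given treewidth. This is decidable by applying Rabin's theorem to tree encodings (Rabin, 1969; Courcelle, 1989). Theorem 3.1 follows. ∎

## 4. Undecidability from Counters

A *condition* is a finite conjunction of literals $u<v$, $u\not<v$ and $u\ne v$. A *scheme* consists of three conditions
$$\mathsf{Start}(\vec z,\vec x,\vec y),\qquad \mathsf{Inc}(\vec z,\vec x,\vec x'),\qquad \mathsf{Dec}(\vec z,\vec y,\vec y').$$

A *run of type $(m,n)$* in a poset consists of parameters $\vec z$ and two sequences of tuples, $\vec x_0,\dots,\vec x_m$ and $\vec y_0,\dots,\vec y_n$. We require $\mathsf{Start}(\vec z,\vec x_0,\vec y_0)$. We also require $\mathsf{Inc}$ between consecutive tuples of the first sequence, and $\mathsf{Dec}$ between consecutive tuples of the second. A condition *holds at $(m,n)$* if it holds of $(\vec z,\vec x_m,\vec y_n)$.

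**Definition 4.1.** A *counter for $P$* consists of a scheme, two conditions $\mathsf{Zero}$ and $\mathsf{Pos}$, and a *standard run*. The standard run lies in a $P$-free poset, both its sequences are infinite, and its tuples are computable from their indices. We require:

- (C1) For every run of type $(m,n)$ with $m\ge n$ in a $P$-free poset, $\mathsf{Zero}$ at $(m,n)$ implies $m=n$, and $\mathsf{Pos}$ at $(m,n)$ implies $m>n$.
- (C2) In the standard run, $\mathsf{Zero}$ holds whenever $m=n$, and $\mathsf{Pos}$ holds whenever $m>n$.

A *comparator* is defined in the same way but without $\mathsf{Zero}$, and with (C1) required for all $m,n$.

**Lemma 4.2.** *If $P$ has a comparator, then it has a counter. If $P$ has a counter, then so do its dual and $A\oplus P\oplus B$, for all finite posets $A,B$.*

*Proof.* Use two runs of the comparator, one of them primed. The counter's sequences are $(\vec x_m,\vec y'_m)_m$ and $(\vec y_n,\vec x'_{n+1})_n$, with $\vec x'_0$ as an extra parameter. Keep $\mathsf{Pos}$ on the unprimed run. Let $\mathsf{Zero}$ be $\mathsf{Pos}(\vec z',\vec x'_{n+1},\vec y'_m)$, which implies $n+1>m$. For (C2), let both runs be the standard one.

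For the dual, reverse all order literals.

For $A\oplus P\oplus B$, add parameters forming copies of $A$ and $B$, and require all other elements to lie between them. In an $(A\oplus P\oplus B)$-free poset, the elements in between form a $P$-free poset. This gives (C1). Replace the poset $W$ of the standard run by $A\oplus W\oplus B$, and suppose that $A\oplus P\oplus B$ embeds in it. The elements mapped into $A$ form an initial union of summands of size at most $|A|$, so they belong to $A$. The same holds for $B$. Hence $P$ embeds in $W$, a contradiction. ∎

**Theorem 4.3.** *If $P$ is not a chain and has a counter, then the conclusion of Theorem 1.1(b) holds for $P$.*

*Proof.* Fix a deterministic two-counter machine with final states *accept* and *reject*, whose accepted and rejected inputs are recursively inseparable. Such a machine exists by the simulation of Turing machines due to Minsky (1967). The input is the initial value of the first counter. An instruction either increments a counter, or tests it and decrements it if it is positive.

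**Obtaining a disjunction from the order.** Take incomparable $a,b\in P$. Among the pairs $(p,r)$ with $p\le a$, $b\le r$ and $p\not\le r$, choose one in which $p$ cannot be lowered and $r$ cannot be raised. Then $p$ and $r$ are incomparable, and adding the single relation $p<r$ to $P$ gives a poset $P_1$.

Exchanging $a$ and $b$ gives a pair $(p',r')$ and a poset $P_2$. The two pairs differ, since otherwise $p\le a\le r$. Both $P_1$ and $P_2$ are $P$-free, because they have the size of $P$ and one more comparability.

Let $\lambda(\vec u)$ be the condition describing a copy $(u_s)_{s\in P}$ of $P$, with the two literals $u_p\not<u_r$ and $u_{p'}\not<u_{r'}$ removed. In a $P$-free poset, $\lambda$ implies $u_p<u_r$ or $u_{p'}<u_{r'}$. Each alternative can hold alone, as $P_1$ and $P_2$ show.

**Definition of the reduction.** The query is $q=\exists u\,\mathsf{Fail}(u)$. To *enforce* a condition on a base atom $T(\vec v)$, we add one rule per literal:

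- for $u<v$, the rule $T(\vec v)\to u<v$;
- for $u\not<v$, the rule $T(\vec v)\wedge u<v\to\mathsf{Fail}(u)$;
- for $u\ne v$, the rule $T(\vec v)\to\mathsf{Fail}(u)$, with $v$ replaced by $u$ in the body.

Each state $\ell$ has a base relation $S_\ell(\vec s)$, where $\vec s=(\vec z,\vec x^1,\vec y^1,\vec x^2,\vec y^2)$. All the relations below are base relations. An increment of counter $i$, leading from $\ell$ to $\ell'$, gives the rules
$$S_\ell(\vec s)\to\exists\vec x'\,T_\ell(\vec s,\vec x'),\qquad T_\ell(\vec s,\vec x')\to S_{\ell'}(\vec s[\vec x^i:=\vec x']),$$
and we enforce $\mathsf{Inc}(\vec z,\vec x^i,\vec x')$ on $T_\ell$.

A test of counter $i$ in state $\ell$ gives the rules
$$S_\ell(\vec s)\to\exists\vec u\,C_\ell(\vec s,\vec u),$$
$$C_\ell(\vec s,\vec u)\wedge u_p<u_r\to Z_\ell(\vec s),\qquad C_\ell(\vec s,\vec u)\wedge u_{p'}<u_{r'}\to G_\ell(\vec s).$$
We enforce $\lambda$ on $C_\ell$. For counter $i$, we enforce $\mathsf{Zero}$ on $Z_\ell$ and $\mathsf{Pos}$ on $G_\ell$. From $Z_\ell$, a rule copies $\vec s$ to the next state. From $G_\ell$, two rules like those for an increment replace $\vec y^i$ by a $\mathsf{Dec}$-successor and pass to the next state. Finally, $S_{\mathit{accept}}$ implies $\mathsf{Fail}$ on its first argument.

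For input $e$, the set $\mathcal F_0$ uses tuples of the standard run. It contains $I(\vec z,\vec x_0,\vec y_0)$, the facts $J(\vec z,\vec x_j,\vec x_{j+1})$ for $j<e$, and $S_{\mathit{init}}(\vec z,\vec x_e,\vec y_0,\vec x_0,\vec y_0)$. We enforce $\mathsf{Start}$ on $I$ and $\mathsf{Inc}$ on $J$. All rules are fully base-guarded, and none depends on $e$.

**Correctness proof for the reduction.** Take a countermodel and follow the rules from the $S_{\mathit{init}}$-fact. At each test, at least one of $Z_\ell$ and $G_\ell$ is derived. By induction, the tuples for each counter end a run of some type $(m,n)$, where $m-n$ is the value of that counter. Indeed, (C1) ensures that a derived branch is the one the machine takes. So the machine does not accept $e$.

Conversely, suppose that the machine does not accept $e$. Let $W$ be the poset of the standard run. Use $W+P_1+P_2$ if $P$ is connected, and $W\oplus P_1\oplus P_2$ otherwise. This poset is $P$-free.

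Add to $\mathcal F_0$ the base facts describing the computation. For each counter, use $\vec x_m$ after $m$ increments (counting the input) and $\vec y_n$ after $n$ decrements. At a test, take $\vec u$ from $P_1$ if the counter is zero, and from $P_2$ otherwise. Add all order facts between the elements used. By (C2) this is a countermodel, and it is finite if the machine rejects.

Thus accepted inputs give entailment, and rejected inputs give a finite countermodel. Both variants of the problem are therefore undecidable. ∎

## 5. Undecidability Results for Ordinal Sums

Throughout this section, $D,D'\in\mathcal D$. We describe schemes by conditions on elements indexed by $t\ge0$. These conditions have period 2 or 4. Apart from the initial ones, each mentions only parameters and nearby elements of one sequence. Grouping each period into a tuple therefore gives a scheme, with the conditions on the first tuples placed in $\mathsf{Start}$.

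### 5.1 A Point Below $\mathbf2+\mathbf2$

**Proposition 5.1.** *$P=\mathbf1\oplus(\mathbf2+\mathbf2)$ has a comparator.*

*Proof.* There are two parameters $z_0,z_1$. One sequence has elements $x_t,a_t,b_t$, and the other has elements $y_t,w_t$. We require $x_0<y_0$ and
$$z_{t\bmod2}<x_t,\qquad b_t<x_t,\qquad b_t<x_{t+1}<a_{t+1},\qquad x_t\not<a_{t+1},$$
$$z_{t\bmod2}<w_t<y_{t+1},\qquad w_t\not<y_t.$$

In a $P$-free poset, $(\star)$ applies above every point. Above $b_t$, it shows that everything above $x_t$ is above $x_{t+1}$. Above $z_{t\bmod2}$, it shows that $x_t<y_t$ implies $x_t<y_{t+1}$. By induction $x_t<y_t$, and hence $x_{2m}<y_{2n}$ whenever $n\le m$. So the test $x_{2m}\not<y_{2n}$ implies $n>m$. We take it as $\mathsf{Pos}$, with the roles of the two sequences exchanged.

The standard run has three levels. The $y_t$ and $a_t$ are maximal. The middle elements have the following sets of strict upper bounds:
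$$U(x_t)=\{y_0,\dots,y_{t+1},a_0,\dots,a_t\},\qquad U(w_t)=U(x_{t-2})\cup\{y_{t+1}\},$$
where $U(x_{-2})=U(x_{-1})=\emptyset$. The minimal elements $z_0,z_1,b_t$ have only the required upper bounds and those implied by transitivity. All conditions hold, and the test holds for $n>m$.

We have $U(x_t)\subseteq U(x_{t+1})$ and $U(x_{t-2})\subseteq U(w_t)\subseteq U(x_t)$. So the middle elements above any one minimal element have nested sets of upper bounds. Hence no point has a copy of $\mathbf2+\mathbf2$ above it. ∎

### 5.2 Two Constructions with Four Lines

The next two comparators share a frame. The parameters define four sets $L_0,\dots,L_3$, called *lines* and indexed modulo 4. Each line is $(\mathbf2+\mathbf2)$-free whenever the ambient poset is $P$-free.

The first sequence has elements $x_t<x'_t$ in $L_t$, and the second has elements $y_t<y'_t$ in $L_t$. We require $x_0<y'_0$, and $y'_{4n}<y'_{4n+4}$ for all $n$. Further conditions will force $x_{4m}<y'_{4m}$ as far as both sequences extend. Then
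$$\mathsf{Pos}:\quad x_{4m}\not<y'_{4n}$$
implies $m>n$.

In the standard runs, each line is a chain made of consecutive *clusters* $\{x_t,x'_t,y_t,y'_t\}$. The clusters of $L_0$ ascend with $t$, so $\mathsf{Pos}$ holds whenever $m>n$.

**Proposition 5.2.** *$P=D\oplus\mathbf k\oplus D'$ has a comparator for every $k\ge1$.*

*Proof.* The lines $L_0$ and $L_2$ each consist of the elements below a copy of $\mathbf k\oplus(\mathbf2+\mathbf2)$ formed by parameters. The lines $L_1$ and $L_3$ each consist of the elements above such a copy of $(\mathbf2+\mathbf2)\oplus\mathbf k$. We require:

- for even $t$, that $y'_t<y_{t+1}$ and $x_t\not<x'_{t+1}$;
- for odd $t$, that $x'_{t+1}<x_t$ and $y_{t+1}\not<y'_t$.

Suppose that $x_t<y'_t$. For either parity, $y_{t+1}<x'_{t+1}$ would violate the negative literal by transitivity. So $(\star)$ in $L_{t+1}$ gives $x_{t+1}<y'_{t+1}$.

In the standard run, order each cluster as $x_t<x'_t<y_t<y'_t$, and let the clusters ascend on all lines. Give each line its own parameters. Add the positive literals above as *links*, and close under transitivity. Every link goes from an even line to an odd line, so a path uses at most one link.

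For even $t$, the relation $x_t<x'_{t+1}$ would need a link with index $s\equiv t\pmod 4$ such that $s\ge t$ and $s<t$. For odd $t$, the relation $y_{t+1}<y'_t$ would need $s>t$ and $s\le t$. So the negative literals hold.

Below any element of an even line or of its parameters, the elements form a chain. The same holds above any other element. Hence the poset is $((\mathbf1+\mathbf1)\oplus\mathbf1\oplus(\mathbf1+\mathbf1))$-free, and so $P$-free. ∎

**Proposition 5.3.** *$P=\mathbf1\oplus D\oplus\mathbf1$ has a comparator.*

*Proof.* In a $P$-free poset, every open interval is $(\mathbf2+\mathbf2)$-free. Let $L_s$ be the open interval between parameters $\bot_s$ and $\top_s$. Require $\bot_s\not<\top_{s'}$ for $s\ne s'$, so that distinct lines are independent.

For even $t$, the first sequence has a *source* below $x_t$ and $x_{t+1}$, and the second has a *sink* above $y'_t$ and $y'_{t+1}$. For odd $t$, exchange the roles of $x$ and $y$.

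Let $t$ be even and $x_t<y'_t$. If also $x_{t+1}<y'_{t+1}$, then the interval from the source to the sink contains $\mathbf2+\mathbf2$, which is impossible. So $(\star)$ gives $y_{t+1}<x'_{t+1}$. The symmetric argument at $t+1$ gives $x_{t+2}<y'_{t+2}$.

In the standard run, even clusters are ordered $x_t<x'_t<y_t<y'_t$ and ascend with $t$. Odd clusters are ordered $y_t<y'_t<x_t<x'_t$ and descend with $t$. The sources and sinks are new elements, with only the required comparabilities and their consequences.

Sources are minimal and sinks are maximal. So an interval can meet two lines only if it goes from a source of index $t$ to a sink of index $s\equiv t\pmod4$. For even $t$, that interval meets $L_t$ iff $t\le s$, and meets $L_{t+1}$ iff $t>s$. For odd $t$, these inequalities are reversed. Thus every interval is a chain, and the poset is $P$-free. ∎

### 5.3 Two Adjacent Disconnected Summands

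**Proposition 5.4.** *$P=D\oplus D'$ has a counter.*

*Proof.* A *node* is a chain $u^1<u^2<u^3$, declared either *upper* or *lower*. A lower node is *incident* to an upper node if it lies entirely below it. Upper nodes $u,v$ are *tied* if $u^1<v^2$ or $v^1<u^2$. Lower nodes $u,v$ are *tied* if $u^2<v^3$ or $v^2<u^3$. Tied nodes are not independent.

We use the following step and its dual. Let $u,u'$ be tied upper nodes, and let $c$ be an upper node independent of both. Let the lower node $v$ be incident to $u$ and $c$, and let the lower node $v'$ be incident to $u'$ and $c$. Then, in a $P$-free poset, $v$ and $v'$ are tied.

To see this, say $u^1<u'^2$. Both $v$ and $v'$ lie below $\{u'^2,u'^3,c^1,c^2\}$, which is a copy of $\mathbf2+\mathbf2$. So $(\star)$ applies to $v^2<v^3$ and $v'^2<v'^3$.

The parameters are an upper node $o$ and nodes $c_0,\dots,c_3$, indexed modulo 4, with $c_s$ lower iff $s$ is even. The first sequence consists of nodes $x_1,x_2,\dots$, with $x_t$ upper iff $t$ is even. Put $x_0=o$. We require that:

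- $x_t$ is incident to $x_{t+1}$ and to $c_t$;
- $x_t$ is independent of $c_{t-1}$ and of $c_{t+1}$;
- $x_t$ is independent of $o$ for even $t>0$.

The second sequence $y_1,y_2,\dots$, with $y_0=o$, obeys the same conditions. By the step above, if $x_s$ and $y_t$ are tied and $s\equiv t\pmod4$, then so are their successors and their predecessors, where these exist.

At $(m,n)$, put $s=4m+4$ and $t=4n+4$. Let $\mathsf{Pos}$ say that $x_s$ and $y_t$ are independent, and let $\mathsf{Zero}$ say that $x_s^1<y_t^2$. Since $o$ is tied to itself, moving forward ties $x_t$ to $y_t$. So $\mathsf{Pos}$ implies $m\ne n$. If $\mathsf{Zero}$ holds and $m\ge n$, then moving backward ties $x_{s-t}$ to $o$. So $m=n$.

In the standard run, let $y_t=x_t$, take the nodes to be otherwise disjoint, and include only the required incidences. Then (C2) holds. The incidence graph is a path whose $t$-th vertex is joined to $c_{t\bmod4}$. It has no 4-cycle, since no two vertices have two common neighbours. A copy of $(\mathbf1+\mathbf1)\oplus(\mathbf1+\mathbf1)$ would use four distinct nodes forming such a cycle. So the poset is $P$-free. ∎

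## 6. Undecidability Results for Disconnected Patterns

**Theorem 6.1.** *Every finite disconnected poset $P\notin\mathcal D$ has a comparator.*

An explicit construction for arbitrary $P$ would require knowing exactly which comparabilities $P$-freeness forces. We avoid this. Section 6.1 shows that it is enough for one sequence to be able to overtake another. A finite automaton then supplies the exact optimal rate of overtaking. Section 6.2 constructs the required sequences.

### 6.1 From Crossings to Comparators

Write $P=Q+R$ with $Q,R$ nonempty, and fix $c\ge2$.

A *ladder* is a sequence of pairwise disjoint copies $R_1,R_2,\dots$ of $R$ with two properties: no element of $R_i$ is below an element of $R_{i+1}$, and $R_i<R_j$ whenever $j\ge i+c$. A *tower* is a sequence $Q_1<Q_2<\cdots$ of copies of $Q$. A *crossing of size $(\ell,h)$* consists of a ladder of length $\ell$ and a tower of height $h\ge1$ with $R_1<Q_1$ and $Q_h<R_\ell$. The ladder and the tower may share elements.

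**Proposition 6.2.** *Suppose that, for some $c$, there are crossings of arbitrarily large height in $P$-free posets. Then $P$ has a comparator.*

We first show that a ladder and a tower interact only locally.

**Lemma 6.3.** *For every crossing of size $(\ell,h)$ in a $P$-free poset, there are integers $1=v(1),\dots,v(\ell)=h+1$ with $v(i+1)-v(i)\in\{0,1\}$ such that*
$$R_i<Q_j\ \text{ if } j>v(i)+c,\qquad Q_j<R_i\ \text{ if } j<v(i)-2c-1.$$

*Proof.* Let $u(i)$ be the least $j$ such that some element of $R_i$ is below or equal to some element of $Q_j$. Put $u(i)=h+1$ if there is no such $j$. Then $u(1)=1$ and $u(\ell)=h+1$. Since $Q_j$ and $R_i$ are never independent, we have:

> (1) If $j<u(i)$, then some element of $Q_j$ is below some element of $R_i$.

It follows that $u(i+1)\le u(i)+1$. Otherwise, put $j=u(i)$. Some element of $R_i$ is below all of $Q_{j+1}$. By (1), some element of $Q_{j+1}$ is below an element of $R_{i+1}$. This contradicts the definition of a ladder.

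Let $u(i)+c<j\le h$. Then $i+c\le\ell$, because $u(\ell)=h+1$. Also $u(i+c)<j$. So some element of $R_{i+c}$ is below all of $Q_j$, and hence $R_i<Q_j$.

Let $1\le j<u(i)-c-1$. Then $i>c$, because $u(i)\le i$. Also $j+1<u(i-c)$. By (1), some element of $Q_{j+1}$ is below an element of $R_{i-c}$. Hence $Q_j<R_i$.

Finally, put $v(i)=\max_{i'\le i}u(i')$. It suffices to show that $v(i)\le u(i)+c$. If $i'+c\le i$, then $R_{i'}<R_i$, so $u(i')\le u(i)$. For the remaining $i'\le i$, we have $u(i')\le u(\min(i'+c,\ell))\le u(i)+c$. ∎

*Proof of Proposition 6.2.* **Encoding crossings as words.** We encode a crossing by a word of length $\ell$. Position $i$ is *marked* if $v(i+1)=v(i)+1$. So there are $h$ marks, and $v(i)-1$ of them precede position $i$. Position $i$ stands for $R_i$, and the $j$-th mark stands for $Q_j$.

The $i$-th letter records whether $i$ is marked. It also records the relation (below, above, equal or incomparable) of each element of $R_i$ to each element of the following copies, where they exist:

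- $R_{i+d}$ for $0<d<c$;
- $Q_{v(i)+d}$ for $|d|\le2c+1$.

The alphabet is finite. All other relations are determined by the definitions and by Lemma 6.3.

Conversely, under these conventions every word describes an order relation and an equality relation on the elements of the copies. Both are first-order definable in the word, since they only require counting positions and marks up to a constant. So it is a first-order property of a word that it describes a crossing in a $P$-free poset. The set $L$ of these words is therefore regular (Büchi, 1960).

**The optimal rate.** Take an automaton for $L$ with $C$ states, each of which occurs in some accepting run. Let $\alpha\le1$ be the largest ratio of marks to length on a simple cycle. By removing simple cycles from an accepting run, we see that every crossing in a $P$-free poset satisfies
$$h\le\alpha\ell+C.\tag{2}$$
Heights are unbounded, so $\alpha$ is a positive rational.

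Let $y$ label a cycle of ratio $\alpha$, and choose words $x,z$ such that $xy^kz\in L$ for all $k$. Every finite part of the structure described by $xy^\omega$ occurs in the structure described by some $xy^kz$. So $xy^\omega$ describes a $P$-free poset with an infinite ladder and an infinite tower, in which $R_1<Q_1$. In this poset $v(i)=\alpha i+O(1)$. Hence there is a constant $C'$ such that
$$Q_h<R_\ell\quad\text{whenever } h\le\alpha\ell-C'.\tag{3}$$

**The comparator.** Choose an integer $A\ge2c$ such that $B=\alpha A$ is an even integer and $B/2>\max(C+1,C')$. Let $\vec x_m$ list $R_{Am+1},\dots,R_{Am+A}$, and let $\vec y_n$ list $Q_{Bn+1},\dots,Q_{Bn+B}$.

The scheme states that $R_1<Q_1$. It also states the ladder and tower conditions within each tuple and between consecutive tuples. The remaining ladder and tower conditions follow by transitivity. Define
$$\mathsf{Pos}:\quad Q_{Bn+B/2}<R_{Am+1}.$$

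If $\mathsf{Pos}$ holds in a $P$-free poset, then (2) gives $Bn+B/2\le Bm+1+C$, so $m>n$. The standard run is the one described by $xy^\omega$, which is computable because the word is ultimately periodic. In this run, (3) gives $\mathsf{Pos}$ whenever $m>n$. ∎

### 6.2 Constructing Crossings (Proof of Theorem 6.1)

In each case below, we build a periodic $P$-free poset containing a copy of $Q$ and a ladder $(R_i)_{i\in\mathbb Z}$. Every element will lie above all sufficiently early $R_i$ and below all sufficiently late ones. Translates of the copy of $Q$ then give crossings of any height, and Proposition 6.2 applies.

#### Case 1: At least three components

Write $P=P_1+P_2+R$, where $R$ is a component of least width and $P_1,P_2$ are nonempty. Let $Q=P_1+P_2$.

Take blocks indexed by $\mathbb Z$, alternately copies of $P_1\oplus R$ and $P_2\oplus R$. Put block $i$ below block $j$ iff $j\ge i+2$. The copies of $R$ form a ladder, and two consecutive blocks contain $Q$. The width is $w(P_1)+w(P_2)<w(P)$, so the poset is $P$-free.

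In the remaining cases, $P=Q+R$ with $Q$ and $R$ connected. We may exchange their names.

#### Case 2: $Q$ does not embed in $R\oplus R$

Call a summand of $Q$ *large* if it does not embed in $R$. A large summand has at least two elements. Split each large summand $S$ into a nonempty downward closed set $S^-$ and a nonempty upward closed set $S^+$.

Take copies $R_i$ of $R$, and give the elements of $R_i$ the interval $[2i,2i+2]$. Assign the summands of $Q$, in order and cyclically, to the even integers $i$. If the summand $S$ assigned to $i$ is large, add a copy of it. Give $S^-$ the one-point interval $\{2i+1\}$, and give $S^+$ the interval $\{2i+3\}$.

Elements of the same copy are ordered as in that copy. Otherwise, $x<y$ iff the interval of $x$ lies strictly to the left of that of $y$. This relation is transitive, because no interval fits strictly between $2i+1$ and $2i+3$. The $R_i$ form a ladder. The poset contains $Q$: use the added copies for the large summands, and the corresponding $R_i$ for the others.

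Suppose that $X\cong Q$ and $Y\cong R$ are independent.

First assume that $Y$ meets some $R_i$. The elements outside $R_i$ that are incomparable to an element of $R_i$ are incomparable to all of it. They form $R_{i-1}\oplus T\oplus R_{i+1}$, where $T$ is empty or a proper part of a large summand. Since $X$ is connected, it lies in this set or in $R_i$. So $Q$ embeds in $R\oplus T\oplus R$.

If there is no large summand, this contradicts the hypothesis of the case. Otherwise, a large summand of maximum size embeds in $R$ or in $T$, which is also impossible.

So $Y$ consists of added elements. If it meets the copy $S$ added at $i$, then $X\subseteq S\cup R_i\cup R_{i+1}$. These sets are disjoint for different even $i$, so $Y\subseteq S$. If $Y$ meets $S^-$, then $X$ avoids $R_{i+1}$. If $Y$ meets $S^+$, then $X$ avoids $R_i$. Hence
$$|Q|=|X|\le|S|-|Y|+|R|=|S|\le|Q|.$$
Equality holds throughout. So $S\cong Q$, and $X$ contains $S\setminus Y$ and one of $R_i,R_{i+1}$. Thus $Y$ misses $S^-$ or $S^+$, and $S\setminus Y$ is nonempty and independent of $Y$. This contradicts the connectedness of $Q$.

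#### Case 3: $Q$ embeds in $R\oplus R$, $R$ embeds in $Q\oplus Q$, and they are not both chains

Let $Z$ be a summand of maximum size among those of $Q$ and $R$, so $|Z|\ge2$. By the two embeddings, $Z$ occurs as a summand of both. Say that it occurs $k\ge1$ times in $R$ and at least $k$ times in $Q$.

Cut each occurrence of $Z$ in $R$ into a nonempty downward closed part and a nonempty upward closed part. These cuts divide $R$ into successive layers, numbered $0,\dots,k$. No layer contains a copy of $Z$.

Take copies $R_i$ of $R$. An element of $R_i$ in layer $j$ has *position* $i+j$. For $x\in R_i$ and $x'\in R_{i'}$, with positions $p$ and $p'$, put $x<x'$ in three cases:

- (a) $i=i'$ and $x<x'$ in $R$;
- (b) $i'<i$ and $p'\ge p$;
- (c) $p'\ge p+k+2$.

No relation decreases the position. So composing a relation of type (c) with any other gives type (c). Composing type (b) with type (a) or (b), in either order, gives type (b). Hence this is a partial order. The $R_i$ form a ladder with $c=2k+2$. The poset contains $R\oplus R$, and therefore $Q$.

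Let $V_p$ be the set of elements at position $p$. By (b), it is the ordinal sum of the layers of $R$, so it is $Z$-free. The *span* of a set is the largest difference between its positions.

*Claim.* A copy of $Q$ or $R$ with span at most $k+1$ contains a pair $x<y$ in some $R_i$, with positions $i$ and $i+k$.

The copy contains $k$ copies of $Z$ stacked one above another, each with span at least 1. If $k\ge2$, this yields a comparable pair whose positions differ by at least $k$. If $k=1$, such a pair exists because the copy is connected and is not contained in any $V_p$. The pair is not of type (c), by the bound on the span. It is not of type (b), where the difference is at most $k-1$. So it is of type (a), which proves the claim.

Suppose that $X$ and $Y$ are independent copies of $Q$ and $R$, in either order. By (c), their spans sum to at most $2k+2$. So one of them, say $X$, contains a pair $x<y$ as in the claim.

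An element incomparable to both $x$ and $y$ has position in $[i-1,i+k+1]$. If its position is in $[i,i+k]$, then it belongs to $R_i$: otherwise (b) puts it above $x$ or below $y$. Thus $Y$ lies in the union of $R_i$ and $V_{i-1}\oplus V_{i+k+1}$.

These two sets are independent, and the second is $Z$-free. As $Y$ is connected and contains $Z$, we get $Y\subseteq R_i$. The claim now applies to $Y$, and the same argument gives $X\subseteq R_i$. But $|X|+|Y|>|R|$, a contradiction.

#### Case 4: The remaining pairs of chains

Now $Q=\mathbf r$ and $R=\mathbf s$ with $s\le r\le2s$. Since $P\notin\mathcal D$, we have $r\ge3$ and $s\ge2$. Put $e=4(s-1)$.

Take $s$-element chains $R_i$, whose elements have positions $i,i+4,\dots,i+e$ from bottom to top. Besides the *internal* relations of each $R_i$, add two kinds of relations:

- *backward* relations, putting the bottom of $R_{i+1}$ below the top of $R_i$;
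- *far* relations, putting $x<y$ whenever the position of $y$ exceeds that of $x$ by at least $e+2$.

Every relation increases the position by at least 3. A backward relation can be composed only with far relations. So this is a partial order. The $R_i$ form a ladder with $c=2e+2$, and the poset contains $Q$.

Suppose that $X\cong\mathbf r$ and $Y\cong\mathbf s$ are independent. Their spans sum to at most $2e+2$. The span of $Y$ is at least $e-1$, since $Y$ is some $R_i$ or uses a backward or far relation.

If $X$ is not inside one $R_i$, then it uses a far step and at least one other step. Its span is then at least $e+5$, which is too large. So $X=R_i$ and $r=s$. By symmetry $Y=R_{i'}$ for some $i'\ne i$. But any two distinct $R_i$ are joined by a backward or far relation, a contradiction.

This proves Theorem 6.1. ∎

### 6.3 Concluding the Proof of Theorem 1.1

Part (a) follows from Theorem 3.1. For (b), note that $P$ is not a chain and that each of its summands is a point or is disconnected. By Lemma 4.2 and Theorem 4.3, it suffices to find consecutive summands whose sum has a counter or a comparator.

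If some disconnected summand is not in $\mathcal D$, use Theorem 6.1. Otherwise all disconnected summands are in $\mathcal D$.

If there are at least two disconnected summands, take two that are separated only by $k\ge0$ points. Use Proposition 5.4 if $k=0$, and Proposition 5.2 otherwise.

If there is exactly one, and it has points on both sides, use Proposition 5.3. The only remaining case outside (a) is $\mathbf k\oplus(\mathbf2+\mathbf2)$ with $k\ge1$, or its dual. There we use Proposition 5.1. ∎

## 7. Conclusion

We have determined which series-parallel or disconnected posets can replace the two-element antichain in ABBV's decidability theorem for linear orders. Apart from interval orders, the decidable patterns are, up to duality, a chain topped by a subposet of $\mathbf2+\mathbf1$. Forbidding any other pattern in these families lets local order tests maintain an unbounded counter. Of the sixteen posets with four elements, seven give a decidable problem and nine do not.

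The main open case is that of connected patterns containing $\mathsf N$. Our results settle $\mathsf N$ itself, and every pattern in which some consecutive summands form one of our undecidable patterns. We have not determined the exact complexity of the new decidable cases, or whether their finite variants are decidable. We also leave open whether inclusion dependencies suffice for the lower bounds.
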